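# PAC-Bayes & Margins by Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

This note makes two points about the main theorem of Langford and Shawe-Taylor's "PAC-Bayes & Margins":

(1) The bound, with its exact constants, follows in a few lines from Markov's inequality, the binomial theorem and Jensen's inequality. Neither the PAC-Bayes theorem nor relative entropy on weight space is needed.

(2) The printed statement needs a correction on misclassified training examples, without which it is false for the posterior its authors construct. We prove the corrected statement and show that the corrected coefficient is optimal. We also show that another posterior satisfies the printed statement up to terms of order $(\ln m)/m$.

## 1 Introduction

The margin bound of Langford and Shawe-Taylor [10] controls the true error of a randomized linear classifier, in any dimension, by the margins of the training examples. Its proof invokes the PAC-Bayes theorem ([11], in the form of [9] and [14]), which contains all of the statistical work.

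Later work simplified the argument in two ways.

1. The posterior was changed to a shifted Gaussian ([8], [4]), whose relative entropy is easy to compute. This also changes the empirical term of the bound.
2. The proof of the PAC-Bayes theorem was shortened ([8], [4], [1]).

The simplest complete proofs we know, such as the one in Langford's tutorial [8], have five steps: a moment bound, a convexity argument for the divergence between coins, a change of measure, the computation of a relative entropy, and the computation of a training error. We keep the first and the last, and replace the middle three by two displayed lines. We also keep the original posterior.

The gain is the removal of machinery, and the ingredients have a history. The moment bound is the one in [8]. Posteriors obtained by restricting a prior to a set appear in McAllester [11] and, for margins, in [6] and [12]. Our choice of multipliers is Chernoff's exponential tilt [3], which also underlies Catoni's bounds [2].

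One qualification is needed. We prove Theorem 2.1 of [10] as printed, and Theorem 3.1 of [10] as printed for classifiers that misclassify no training example. For other classifiers the proof in [10] has a sign error, and its conclusion is false for the posterior used there. We prove the repaired theorem for all classifiers, with the same posterior and the same right-hand side. If the printed statement is read as asking only for *some* posterior, then for those other classifiers we fall short of it by the small terms given in Section 4.

We first state the single-margin bound, then prove the full result, and finally return to the printed formula.

## 2 Conditioning Implies PAC-Bayes Margin Bound

### 2.1 Notation and theorem

A sample $S$ consists of $m$ independent examples $(\mathbf{x},y)\in\mathbb{R}^N\times\{-1,+1\}$ from a distribution $D$. Fix $\delta\in(0,1]$. A weight vector $\mathbf{v}$ errs on $(\mathbf{x},y)$ if $y\,\mathbf{v}\cdot\mathbf{x}\le0$. For a distribution $Q$ over hypotheses, $\hat e_Q$ and $e_Q$ are the $Q$-averages of the training and true error rates. Let $\hat e_\gamma(\mathbf{w})$ be the fraction of $S$ with $y\,\mathbf{w}\cdot\mathbf{x}<\gamma$.

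Write $\bar F$ for the upper tail of $N(0,1)$, and
$$\mathrm{KL}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
In [10] this divergence is used for $q<p$, since the results are upper bounds on $p$. Accordingly, let $\mathrm{KL}_+(q\|p)$ equal $\mathrm{KL}(q\|p)$ when $q<p$ and $0$ otherwise. It is nonincreasing in $q$ and nondecreasing in $p$.

Given a unit vector $\mathbf{w}$, associate with each example the numbers
$$x_\parallel=\mathbf{w}\cdot\mathbf{x},\qquad x_\top=\|\mathbf{x}-x_\parallel\mathbf{w}\|,\qquad t=\frac{yx_\parallel}{x_\top}.$$
When $x_\top=0$, set $t=+\infty$ if $yx_\parallel>0$ and $t=-\infty$ otherwise.

Theorems 2.1 and 3.1 carry the numbers of their counterparts in [10].

**Theorem 2.1** *Suppose $\|\mathbf{x}\|\le1$. There are distributions $Q(\mathbf{w},\gamma,\epsilon)$, for $0<\|\mathbf{w}\|\le1$, $\gamma>0$ and $0<\epsilon<1$, such that*
$$\Pr_{S\sim D^m}\left(\forall\mathbf{w},\gamma,\epsilon:\ \mathrm{KL}_+\big(\hat e_\gamma(\mathbf{w})+\epsilon\,\big\|\,e_{Q(\mathbf{w},\gamma,\epsilon)}\big)\le\frac{\ln\frac1{\bar F(\bar F^{-1}(\epsilon)/\gamma)}+\ln\frac{m+1}\delta}m\right)\ge1-\delta.$$

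### 2.2 Discussion

For a unit vector $\mathbf{w}$ and $\mu>0$, the "rectified Gaussian" posterior of [10] is
$$Q(\mathbf{w},\mu)=N(0,I)\text{ conditioned on the halfspace }\{\mathbf{v}:\mathbf{v}\cdot\mathbf{w}\ge\mu\}.$$
This halfspace has probability $\bar F(\mu)$. Conditioning on it multiplies the mean of a nonnegative function by at most $1/\bar F(\mu)$. That observation supplies the whole complexity term, which is why no change-of-measure theorem is required.

## 3 Main Full Result

The empirical term printed in [10] is
$$\epsilon_0=E_{\mathbf{x},y\sim S}\,\bar F(\mu t).\tag{1}$$
Let $\mu'=e^{-\mu^2/2}/(\sqrt{2\pi}\,\bar F(\mu))$ be the mean of a standard Gaussian conditioned to exceed $\mu$. For orientation, $\mu<\mu'\le\mu+1/\mu$ [5]. The repair uses $\mu'$ on misclassified examples:
$$\epsilon=E_{\mathbf{x},y\sim S}\begin{cases}\bar F(\mu t)&\text{if }t\ge0,\\ \bar F(\mu't)&\text{if }t<0.\end{cases}\tag{2}$$
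Thus $\epsilon=\epsilon_0$ whenever no training example has a negative margin.

**Theorem 3.1** *With $\mathbf{w}$ ranging over unit vectors, $\mu$ over positive numbers, and $\epsilon$ given by (2),*
$$\Pr_{S\sim D^m}\left(\forall\mathbf{w},\mu:\ \mathrm{KL}_+\big(\epsilon\,\big\|\,e_{Q(\mathbf{w},\mu)}\big)\le\frac{\ln\frac1{\bar F(\mu)}+\ln\frac{m+1}\delta}m\right)\ge1-\delta.$$

The first half of the proof uses no geometry. We state it separately because it is used again in Section 4.

**Lemma 3.2** *Fix, independently of $S$, a distribution $P$ over hypotheses and a measurable rule saying whether a hypothesis errs on an example. With probability at least $1-\delta$, for every measurable $A$ with $P(A)>0$, the distribution $Q=P(\cdot\mid A)$ satisfies*
$$m\,\mathrm{KL}(\hat e_Q\|e_Q)\le\ln\frac{m+1}{\delta P(A)}.$$

**Proof.** For a hypothesis with true error rate $p$ and $k$ training errors, put
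$$b=\binom mkp^k(1-p)^{m-k}.$$
This is the probability of the observed count, so each possible value of $k$ contributes exactly $1$ to $E_S[1/b]$. Hence $E_SE_P[1/b]\le m+1$. By Markov's inequality, $E_P[1/b]\le(m+1)/\delta$ with probability at least $1-\delta$. Fix such a sample and any $A$.

Let $\alpha=\hat e_Q/e_Q$ and $\beta=(1-\hat e_Q)/(1-e_Q)$. One term of a binomial expansion is at most the whole sum, and $u\le e^{u-1}$, so
$$\alpha^k\beta^{m-k}\,b\ \le\ \big(\alpha p+\beta(1-p)\big)^m\ \le\ e^{m(\alpha p+\beta(1-p)-1)}.$$
Under $Q$, the count $k$ has mean $m\hat e_Q$ and the last exponent has mean zero. Take logarithms, average over $Q$, and apply Jensen's inequality:
$$m\,\mathrm{KL}(\hat e_Q\|e_Q)=E_Q\ln\big(\alpha^k\beta^{m-k}\big)\le E_Q\ln\frac1b\le\ln E_Q\frac1b\le\ln\frac{E_P[1/b]}{P(A)}\le\ln\frac{m+1}{\delta P(A)}.$$

There are two boundary cases. If $e_Q\in\{0,1\}$, then $p=e_Q$ almost surely under $Q$. Since $b>0$ almost surely, $\hat e_Q=e_Q$ and the divergence is zero. If only $\hat e_Q\in\{0,1\}$, then $k=m\hat e_Q$ almost surely, and the calculation holds with $0^0=1$. ∎

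**Proof of Theorem 3.1.** Apply the lemma with $P=N(0,I)$ and the halfspaces $A=\{\mathbf{v}\cdot\mathbf{w}\ge\mu\}$, for which $P(A)=\bar F(\mu)$. It remains to check that $\hat e_Q\le\epsilon$.

Given $a=\mathbf{v}\cdot\mathbf{w}$, the vote $y\,\mathbf{v}\cdot\mathbf{x}$ has distribution $N(ayx_\parallel,x_\top^2)$, so an error has probability $\bar F(at)$. If $t\ge0$, this is at most $\bar F(\mu t)$, because $a\ge\mu$. If $t<0$, it is concave in $a>0$, so its mean is at most $\bar F(\mu't)$. Averaging over $S$ gives $\hat e_Q\le\epsilon$. ∎

### 3.1 Proof of Theorem 2.1

**Proof.** Work on the event of Lemma 3.2 for $P=N(0,I)$. It suffices to condition on a set of probability at least $\bar F(\mu)$, where $\mu=\bar F^{-1}(\epsilon)/\gamma$, so that $\hat e_Q\le\hat e_\gamma(\mathbf{w})+\epsilon$.

If $\epsilon<1/2$, use $Q(\mathbf{w}/\|\mathbf{w}\|,\mu)$. An example with margin at least $\gamma$ has $t\ge\gamma$, so its error probability is at most $\bar F(\mu\gamma)=\epsilon$. If $\epsilon\ge1/2$, use $P$ itself, under which such an example has error probability $1/2$. In both cases the remaining examples contribute at most $\hat e_\gamma(\mathbf{w})$. ∎

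### 3.2 Further results

The proof in [10] replaces $a$ by its lower bound $\mu$ on every example. When $t<0$, however, increasing $a$ makes an error more likely. The next lemma shows that no coefficient smaller than $\mu'$ will do. The case $\nu=\mu$ is the printed formula (1).

**Lemma 3.3** *Fix $N\ge2$, a unit vector $\mathbf{w}$, and numbers $\mu>0$, $0<\nu<\mu'$ and $0<\rho\le1$. There is a distribution $D$ on which $\mathbf{w}$ has true error rate $\rho$ and the following holds. If $\nu$ replaces $\mu'$ in (2), then the inequality of Theorem 3.1 fails at $(\mathbf{w},\mu)$ with probability tending to $1$ as $m\to\infty$.*

**Proof.** Let $G(t)=E\,\bar F(at)$, with $a$ as in the proof of Theorem 3.1. The function $G(t)-\bar F(\nu t)$ vanishes at $0$, where its derivative is $(\nu-\mu')/\sqrt{2\pi}<0$. It is therefore positive at some $t<0$.

Let $D$ put mass $\rho$ on an example with this value of $t$, and the rest on $(\mathbf{w},+1)$. The modified empirical term converges in probability to $\rho\bar F(\nu t)$, which is less than $e_Q=\rho G(t)$. So the left side of the inequality has a positive limit, while the right side tends to zero. ∎

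## 4 Rotation Implies a Bound for the Printed Formula

Formula (1) is exactly the training error of a different posterior. Let $Q_0(\mathbf{w},\mu)$ be the distribution of $\mu\mathbf{w}$ plus a standard Gaussian vector in the subspace perpendicular to $\mathbf{w}$. It is supported on a hyperplane, so its relative entropy to $N(0,I)$ is infinite. Lemma 3.2 can still handle it if we draw a random curve and wait for the curve to meet the hyperplane. Sections 2 and 3 do not depend on what follows.

### 4.1 A (Slightly) Weaker Bound

**Theorem 4.1** *Fix an integer $n\ge2$. With $\epsilon_0$ given by (1),*
$$\Pr_{S\sim D^m}\left(\forall\mathbf{w},\mu:\ \mathrm{KL}_+\Big(\epsilon_0\,\Big\|\,e_{Q_0(\mathbf{w},\mu)}-\frac1n\Big)\le\frac{\ln\frac1{\bar F(\mu)}+\ln\frac{m+1}\delta+\ln\frac n2}m\right)\ge1-\delta.$$

The curve is the Gaussian rotation of Maurey and Pisier [13]. The closest earlier argument we know is that of Kabán and Durrant [7], who combine a random projection with a VC bound and pay for the predictions that the projection flips.

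**Proof.** Draw $\mathbf{g},\mathbf{g}'$ independently from $N(0,I)$, and let
$$\mathbf{v}_\theta=\mathbf{g}\cos\theta+\mathbf{g}'\sin\theta.$$
For each $\mathbf{x}\ne0$, almost surely $\theta\mapsto\mathbf{v}_\theta\cdot\mathbf{x}$ has a unique zero $\tau(\mathbf{x})$ in $[0,\pi)$. Set $\tau(\mathbf{x})=0$ when this function vanishes identically.

Given $(\mathbf{g},\mathbf{g}')$, put $\theta_0=0$, $\theta_n=\pi$, and
$$\theta_j=\inf\{\theta:D(\tau\le\theta)\ge j/n\}\qquad(0<j<n).$$
The intervals $I_j=[\theta_{j-1},\theta_j)$, some possibly empty, partition $[0,\pi)$. The interior of each contains $\tau$ with $D$-probability at most $1/n$.

A hypothesis is a triple $(\mathbf{g},\mathbf{g}',j)$, and $P$ draws $j$ uniformly from $\{1,\dots,n\}$, independently of the Gaussians. The hypothesis errs on an example if $\mathbf{v}_\theta$ errs on it for every $\theta\in I_j$. This rule depends on $D$ but not on $S$, so Lemma 3.2 applies. Fix a sample for which its conclusion holds, and fix $\mathbf{w}$ and $\mu$.

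The event $B=\{|\mathbf{g}\cdot\mathbf{w}|>\mu\}$ has probability $2\bar F(\mu)$. Since the curve runs from $\mathbf{g}$ to $-\mathbf{g}$, on $B$ there is a first $\theta^*\in(0,\pi)$ with $\mathbf{v}_{\theta^*}\cdot\mathbf{w}=\mu$. Both $B$ and $\theta^*$ depend only on the components of $\mathbf{g},\mathbf{g}'$ along $\mathbf{w}$. The perpendicular components are independent of these, and $\cos^2\theta^*+\sin^2\theta^*=1$. Hence, given $B$, the vector $\mathbf{v}_{\theta^*}$ has distribution exactly $Q_0(\mathbf{w},\mu)$.

Let $A$ be the event that $B$ holds and $\theta^*\in I_j$, and let $Q=P(\cdot\mid A)$. Exactly one $j$ qualifies for each pair in $B$. Thus $P(A)=2\bar F(\mu)/n$, and $\mathbf{v}_{\theta^*}$ still has distribution $Q_0$ under $Q$.

Whenever a hypothesis in $A$ errs, so does $\mathbf{v}_{\theta^*}$. Therefore $\hat e_Q\le\epsilon_0$.

Conversely, suppose $\mathbf{v}_{\theta^*}$ errs on an example and the hypothesis does not. Then $\mathbf{x}\ne0$ and, apart from ties of probability zero, the vote $y\,\mathbf{v}_\theta\cdot\mathbf{x}$ is negative at $\theta^*$ and positive elsewhere in $I_j$. So $\tau(\mathbf{x})$ lies in the interior of $I_j$. Therefore $e_Q\ge e_{Q_0}-1/n$.

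Lemma 3.2 and the monotonicity of $\mathrm{KL}_+$ finish the proof. ∎

### 4.2 Discussion & Open Problems

With $n=2(m+1)$, Theorem 4.1 gives the printed inequality for all samples and all classifiers, at the price of a second $\ln(m+1)$ in the numerator and $1/(2m+2)$ added to the error bound. Theorem 3.1 has neither loss, but uses $\mu'$ on misclassified examples, as Lemma 3.3 shows it must for the original posterior.

We do not know whether $Q_0$ satisfies the printed inequality with no loss at all.
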